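# Fresh Data or Oblivious Transfer: The Price of Reusing Audit Sets in Cryptographic Model Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptographic model certification (CMC) lets an auditor check that a private model is accurate or fair. Luck et al. showed that a provider who knows the audit set can forge a model that passes, and they restored soundness by drawing new data for every audit. Labeled data is expensive, so it matters whether a better protocol could make one audit set last longer.

We show that this depends on the existence of oblivious transfer (OT). Unless infinitely-often OT exists, $k$ private audits of sufficiently large models need $k$ times the data of one audit. For accuracy the bound includes the leading constant: as the error probabilities tend to zero, saving even 1% over fresh sampling implies infinitely-often OT. The bound covers arbitrary interactive, stateful protocols, and it extends to group fairness. Our attacker follows the protocol, submits good models for a while, and then forges once. Conversely, OT reduces the dependence on $k$ to $\tilde O(\sqrt k)$.

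## 1 Introduction

A model certificate is useful only if it describes the model's behavior on the data distribution. Luck et al. [1] showed that a zero-knowledge proof about a known audit set gives no such guarantee. In their *commit-sample-prove* template, the provider commits to its model before the auditor reveals a sample. The sample is then spent.

Consider a lender that retrains its model weekly, and a regulator that has paid for one set of labeled loan outcomes. How many versions can the regulator certify? Luck et al. name three options: collect new data, audit the stream of user data, or hide the audit set with secure computation. They leave the comparison to future work.

One might hope for a fourth option. The auditor could hide its records among decoys, reveal hashes or noisy sketches, or ask for proofs relating the new model to earlier ones. It does not need its records to stay secret. It only needs its verdicts to stay correct. Such a protocol might use nothing beyond commitments and zero-knowledge proofs, which follow from one-way functions.

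We prove that any protocol that saves data implies (infinitely-often) OT. This is the primitive from which general secure computation is built [4]. It is black-box separated from one-way permutations [7] and from public-key encryption [8].

| Setting | Samples for $k$ audits | Source |
|---|---|---|
| Commitments and zero knowledge | $(1+o(1))\,k\ln(1/\beta)/\mathrm{kl}(t,t')$ suffice | Template of [1] |
| Any private protocol, no infinitely-often OT | $(1-o(1))\,k\ln(1/\beta)/\mathrm{kl}(t,t')$ are necessary | Corollary 1 |
| OT | $O(\sqrt k\,\ln(k/\delta\beta)/\delta^2)$ suffice | Theorem 2 |

*Table 1: Separating error at most $t$ from error above $t'=t+2\delta$, with soundness error $\beta$. Here $\mathrm{kl}$ is binary relative entropy, and $o(1)$ vanishes with the error probabilities.*

Our contributions are **(i)** a data forging attack on every private certification protocol that reuses data, assuming there is no infinitely-often OT; **(ii)** the resulting sample bounds for accuracy and fairness; and **(iii)** an equivalence between data reuse and OT, whose converse direction combines known tools.

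The lower bound is worst-case over distributions. It takes the statistical parameters to be arbitrary but fixed while the security parameter grows. For idealized proof systems we remove the latter restriction (§6.3).

## 2 Threat Model: Reusable CMC

Inputs range over $X=[N]$. Each record has a *tag* $z\in Z$, holding its label and any sensitive attribute. A model is any function $h:X\to Y$. The sets $Y,Z$ are finite.

The *profile* of $h$ under a distribution $\mathcal D$ on $X\times Z$ is the law of $(z,h(x))$. Following [1], we fix a predicate $F$ and a relaxation $\tilde F$, both of which here depend on the profile. A model is *good* if $F=1$ and *bad* if $\tilde F=0$.

**Definition 1 (Reusable CMC).** A $(k,n)$-protocol is a pair of probabilistic polynomial-time (PPT) machines $(\mathsf{Prove},\mathsf{Audit})$ with common input $1^\lambda$. The auditor receives $S\sim\mathcal D^n$ once. In session $j=1,\dots,k$, the provider receives a model $h_j$, the parties interact, and the auditor announces a verdict $v_j\in\{0,1\}$. Both parties keep state between sessions.

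We require the following for all $\mathcal D$ and $j$, up to negligible terms in $\lambda$. Adversaries are uniform PPT machines and may depend on $\mathcal D$.

**$\alpha$-Completeness.** If $h_1,\dots,h_j$ are fixed good models, then $\Pr[v_j=1]\ge1-\alpha$.

**$\beta$-Soundness.** If the provider follows $\mathsf{Prove}$ but chooses its models adaptively, then $\Pr[v_j=1\text{ and }h_j\text{ is bad}]\le\beta$.

**$(\ell,\zeta)$-Privacy.** Fix good $h_1,\dots,h_{j-1}$. There are a random seed $r$ and functions $\mathsf{Leak},\mathsf{Sim}$, where $\mathsf{Leak}$ outputs $\ell$ bits, such that the following holds for every good $h_j$. The honest auditor's view through session $j$, replaced by $\bot$ if $v_j=0$, cannot be distinguished from $\mathsf{Sim}(r,\mathsf{Leak}(r,h_j))$ with advantage above $\zeta$.

We allow these properties to hold only on a common infinite set $\Lambda$ of security parameters. The requirements are deliberately weak, which strengthens the lower bound. Zero knowledge is the case $\ell=0$. Larger $\ell$ lets the auditor learn predictions, scores or other short functions of the model.

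**Reusable CMC vs. Adaptive Data Analysis.** A reusable holdout answers $k$ adaptive queries from $\tilde O(\sqrt k)$ samples without cryptography [2, 3]. It does so by reading each query. Here the query is the model, which the auditor may not read.

**Reusable CMC vs. Secure Computation.** Secure computation protects both inputs. Definition 1 asks for no secrecy of $S$, and it does not prescribe how the verdict is computed.

## 3 Background

### 3.1 Oblivious Transfer

In random OT, a sender obtains signs $x_0,x_1$. A receiver obtains a bit $i$ and the value $y=x_i$. The sender cannot predict $i$, and the receiver cannot predict $x_{1-i}$. We write *io-OT* for a PPT protocol that is correct and semi-honest secure on some infinite set of security parameters.

**Fact 1 (Wullschleger [5]).** There is a constant $\varepsilon_0>0$ with the following property. Suppose a PPT protocol has $\Pr[y\ne x_i]\le\varepsilon_0$, and every PPT predictor has advantage at most $\varepsilon_0$ in each of the two prediction tasks, for all large $\lambda$. Then semi-honest OT exists.

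The reduction is black-box and treats each $\lambda$ separately. The same hypothesis on an infinite set therefore gives io-OT.

### 3.2 Confusable Profiles

A *confusable pair* consists of a rational tag distribution $\pi$ and rational, fully supported distributions $P_z,Q_z$ on $Y$. We require that all profiles sufficiently close to $\pi(z)P_z(y)$ are good, and all those sufficiently close to $\pi(z)Q_z(y)$ are bad. For $s>0$, define the Rényi divergences

$$d_s(z)=\frac1s\ln\sum_yP_z(y)^{1+s}Q_z(y)^{-s}\ge0,\qquad d_s=\sum_z\pi(z)d_s(z).$$

As $s\to0$, $d_s$ tends to $\sum_z\pi(z)\,\mathrm{KL}(P_z\Vert Q_z)$.

## 4 Attacking Reusable CMC

Our main theorem says that some session is about as easy to fool as an audit with only $n/k$ fresh samples.

**Theorem 1.** Fix a confusable pair, $s>0$, $\alpha,\zeta\ge0$ and $0<a<1-\alpha-\zeta$. There is a constant $K$ such that the following holds for all $k,n\ge1$, $\ell\ge0$ and $N\ge Kk^2n^3(\ell+1)$. If io-OT does not exist, every $\alpha$-complete, $\beta$-sound, $(\ell,\zeta)$-private $(k,n)$-protocol satisfies

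$$\beta\ \ge\ a^{1+1/s}\exp\Big(-\frac{d_s}{a}\cdot\frac nk\Big).$$

Some condition on $N$ is needed. On a small domain, uniform convergence certifies all models at once. If $\ell\ge N\log_2|Y|$, the auditor can simply read the model.

### 4.1 The Reference Run

Discarding at most half of $X$, on which our models will take a fixed value, assign tags $z(x)$ in exact proportions $\pi$. We reuse $X,N$ for what remains. Write $P_x=P_{z(x)}$, $Q_x=Q_{z(x)}$ and $P=\prod_xP_x$.

For a small $\kappa>0$, draw a population $G\subseteq X$ and a sample $S\in X^n$ with

$$\Pr[G,S]\ \propto\ \kappa^{|G|}(1-\kappa)^{N-|G|}\,\mathbb 1[S\in G^n].$$

Let $\mathcal D_G$ be the law of $(x,z(x))$ for uniform $x\in G$. This construction has three properties:

- Given $G$, the tagged sample is exactly $\mathcal D_G^n$.
- Given $S$, each point outside $S$ lies in $G$ independently with probability $\kappa$.
- Each coordinate of $S$ is uniform on $X$.

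In the *reference run*, the provider honestly submits independent models $h_j\sim P$. They are good with high probability, although they are independent of $G$. The parties can therefore generate this run as a protocol with no inputs, with the auditor sampling $S$ itself.

There are countably many PPT machines. By diagonalization, shrink $\Lambda$ so that the acceptance probability of each on input $1^\lambda$ converges. **In this section and Appendices B and D, probabilities are limits along $\Lambda$.** An *efficient function* of a view is a polynomial-time function with a fixed finite range. It may read an independent auxiliary random tape, which we regard as part of the view.

Our first lemma says that, without OT, the provider knows what the auditor knows about the model.

**Lemma 1 (Common summary).** Suppose io-OT does not exist. Let $A,B$ be the views in a PPT protocol with no inputs, and let $h$ be an efficient function of $A$. For every $\varepsilon>0$ there are efficient functions $\hat C(A)$ and $C(B)$ such that $\Pr[\hat C\ne C]\le\varepsilon$ and, for every efficient $V(B)$,

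$$\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(h\mid C,V),\ \mathrm{Law}(h\mid C)\big)\le\varepsilon.$$

Applying it to $h_j$ and the first $j$ reference sessions gives summaries $\hat C_j$ for the provider and $C_j$ for the auditor.

### 4.2 Exposed and Hidden Records

A summary can reveal complicated partial information about $S$. We reduce that information to a set of exposed records. Call a random set $T$ *$\theta$-spread* if $\Pr[J\subseteq T]\le\theta^{|J|}$ for all $J$.

**Lemma 2 (Exposure).** Let $T\subseteq X$ be a random set of size at most $n$, and let $\theta,\tau\in(0,1)$. There are weights $w(I)\ge0$ on sets of size at most $n$, with $W(T):=\sum_{I\subseteq T}w(I)>0$ almost surely, such that:

1. If $I\subseteq T$ is drawn with probability $w(I)/W(T)$, then $T\setminus I$ is $\theta$-spread given $I$.
2. The quantity $\Delta(T):=\sum_{I\not\subseteq T}w(I)\tau^{|I\setminus T|}/W(T)$ satisfies $\mathbb E\,\Delta(T)\le(1+\tau/\theta)^n-1$.

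Part 2 will let a provider who knows only $G$ sample the exposed set. The next lemma shows that changing the model on the remaining records has little effect.

**Lemma 3 (Hidden records).** Let $h$ have density at most $e^q$ with respect to a product measure $\prod_xP_x$, where $q\ge2$. Let $(T,u)$ be independent of $h$, with $u\in[0,1]$ and $T$ a $\theta$-spread set of size at most $n$. If each $r_x:Y\to[0,b]$ has $P_x$-mean 1, then

$$\Big|\mathbb E\Big[u\prod_{x\in T}r_x(h(x))\Big]-\mathbb E u\Big|\le e\sqrt{(1+qb^2\theta)^n-1}.$$

We now track exposure in the reference run. Let $S_1$ be the set of points in $S$. If $v_j=0$, put $I_j=\emptyset$. If $v_j=1$ and $C_j=c$, apply Lemma 2 to $\mathrm{Law}(S_j\mid v_j=1,C_j=c)$. This gives $w_{j,c},W_{j,c},\Delta_{j,c}$, and we draw $I_j\subseteq S_j$ as in part 1 with fresh coins. In either case, set $S_{j+1}=S_j\setminus I_j$.

### 4.3 The Data Forging Attack

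**Algorithm 1: Forging in session $j$, given the population $G$.**

1. Set $G_1=G$.
2. For $i=1,\dots,j-1$, submit $h_i\sim P$.
   - If $v_i=1$, compute $c=\hat C_i$ and draw $I\subseteq G_i$ with probability $w_{i,c}(I)/W_{i,c}(G_i)$.
   - If $v_i=0$ or this draw is undefined, take $I=\emptyset$.
   - Set $G_{i+1}=G_i\setminus I$.
3. In session $j$, submit a model with independent values

$$h(x)\sim\begin{cases}Q_x&x\in G_j,\\ P_x&x\in G\setminus G_j,\\ (P_x-\kappa Q_x)/(1-\kappa)&x\notin G.\end{cases}$$

In the running example, the lender behaves well on the applicants it has located and badly on the rest of the population. The third case compensates on inputs that never occur. To an auditor who knows only $S$, the model therefore looks ordinary outside $S$.

*Proof sketch of Theorem 1.* The forged session is essentially the reference session reweighted by $\prod_{x\in S_j}Q_x/P_x$. Privacy and Lemmas 1–3 let us restrict this product to $I_j$. The sets $I_1,\dots,I_k$ are disjoint subsets of $S$, so some session pays at most a $1/k$ share of the total divergence. Appendices B–D give the full proofs.

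## 5 Secure Reusable CMC

For the converse, we run the Gaussian mechanism inside a secure computation. Let good mean error at most $t$, and bad mean error above $t+2\delta$. Session $j$ proceeds as follows.

1. The provider sends a commitment to $h_j$.
2. The auditor draws $\xi_j\sim\mathcal N(0,\sigma^2)$.
3. The parties securely compute whether the provider's input opens the commitment and has empirical error at most $t+\delta-\xi_j$ on $S$. This bit is $v_j$.

**Theorem 2.** Suppose OT exists, and let $\delta,\beta\in(0,0.1)$. For every $N$, suitable $\sigma$ and $n=O(\sqrt k\ln(k/\delta\beta)/\delta^2)$, this protocol is $\beta$-complete, $(1,0)$-private and $\beta$-sound. Soundness also holds against malicious providers, for the extracted openings. If only io-OT exists, the protocol without commitments satisfies §2 on an infinite set.

*Proof.* We use the transfer theorem of Bassily et al. [2]. For an absolute $c>0$, suppose a $(c\delta,c\delta\beta)$-differentially private mechanism answers $k$ adaptive statistical queries within $c\delta$ of their sample means, except with probability $c\delta\beta$. Then all answers are within $\delta$ of the population means, except with probability $\beta$.

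Gaussian noise with $\sigma=\Theta(\sqrt{k\ln(1/\delta\beta)}/(\delta n))$ gives the required privacy. A union bound gives the required sample accuracy at the stated $n$.

OT yields commitments and sequentially composable secure computation [4]. In the ideal execution, the provider sees only thresholded answers of this mechanism. Thus, except with probability $\beta$, every honestly submitted good model passes and every bad model fails. The auditor's view is simulated from the verdict and a dummy commitment. In the semi-honest case without commitments, the computation only calls OT at the same $\lambda$, so io-OT suffices. ∎

## 6 Case Studies: The Cost of Reuse

### 6.1 Accuracy

**Corollary 1.** Fix $0<t<t'<1$ and $\epsilon\in(0,1)$. Let good mean error at most $t$, and bad mean error above $t'$. There are $K,\beta_0>0$ for which the following are equivalent:

1. io-OT exists.
2. For some $k,n,\ell$, some $0<\beta\le\beta_0$ and some $N\ge Kk^2n^3(\ell+1)$, there is an $(\epsilon/8)$-complete, $\beta$-sound, $(\ell,\epsilon/8)$-private $(k,n)$-protocol with

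$$n\le(1-\epsilon)\,\frac{k\ln(1/\beta)}{\mathrm{kl}(t,t')}.$$

*Proof.* Theorem 2 with large $k$ shows that 1 implies 2.

For the converse, give every record label 0. Take $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(p')$ for rational $p<t$ and $p'>t'$. For $p,p'$ close to $t,t'$ and small $s$, we have $d_s\le\mathrm{kl}(t,t')/(1-\epsilon/4)$. Without io-OT, Theorem 1 with $a=1-\epsilon/2$ gives

$$n\ge(1-3\epsilon/4)\,k\,\big(\ln(1/\beta)-O(1)\big)/\mathrm{kl}(t,t').$$

This contradicts 2 when $\beta_0$ is small. ∎

The constant is optimal. Run the template of [1] with $m$ fresh records per session and threshold $t+\gamma$. Chernoff bounds give $\alpha,\zeta\le e^{-2m\gamma^2}$ and $\beta\le e^{-m\,\mathrm{kl}(t+\gamma,t')}$, and $\gamma>0$ is arbitrary.

### 6.2 Demographic Parity

Let good mean parity gap at most $t>0$, and bad mean gap above $t+4\delta\le1/2$. Take two equally likely groups. Give the first positive rate $1/4$ under both $P$ and $Q$. Give the second a rate just below $1/4+t$ under $P$, and just above $1/4+t+4\delta$ under $Q$. Then $d_1=O(\delta^2)$.

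Without io-OT, Theorem 1 with $s=1$ and $a=1/2$ gives $n=\Omega(k\ln(1/\beta)/\delta^2)$ whenever $\alpha,\zeta,\beta\le1/8$. For balanced groups, this matches $k$ fresh runs of the fairness audit in [1].

### 6.3 Ideal Zero-Knowledge Proofs

Suppose commitments and zero-knowledge proofs are ideal functionalities, and privacy and soundness hold against unbounded adversaries. In the reference run, each functionality call amounts to a message determined by the caller's view. The two views are therefore independent given the transcript.

The transcript then serves as both summaries in Lemma 1, with $\varepsilon=0$, and no limit in $\lambda$ is needed. In this model the bound of Theorem 1 is unconditional, and $k,n,\ell,N,\beta$ may depend on $\lambda$.

## 7 Conclusion and Future Work

For large private models and arbitrary distributions, fresh sampling is optimal unless io-OT exists. Once OT is available, the dependence on the number of audits improves quadratically.

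Two questions remain. The first is whether data reuse implies standard OT when $k$ and $n$ grow polynomially with $\lambda$; Lemma 1 gives only constant precision. The second is how small the ratio $N/(\ell+1)$ can be before reuse becomes possible without OT.

## Appendix A: Related Work

**Cryptographic audits.** Segal et al. [9] hide test data with secure computation, and Godinot et al. [10] use private information retrieval. Cody [11] bounds the risk of holdout reuse when the provider learns only specified outputs. Couteau et al. [12] reuse a public audit set for a model fixed in advance. These works give sufficient conditions for sound audits. Theorem 1 identifies a cryptographic assumption that reuse requires.

**Adaptive data analysis.** When the mechanism reads its queries, the dependence on $k$ is about $\sqrt k$ [2, 3, 13]. Cohen et al. [14] prove a nearly linear lower bound for deterministic mechanisms against unbounded analysts. Our auditor is randomized and our attacker is efficient in $\lambda$.

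**Necessity of OT.** OT follows from nontrivial finite correlations [15], private information retrieval [16], and sufficiently accurate two-party differential privacy [17, 18]. Lemma 1 is a computational counterpart of Kilian's characterization [15]. It follows the approach of the key-agreement dichotomy of Haitner et al. [6], which also has constant precision and an infinitely-often conclusion. Pairing a reliable observation with an erased one is due to Crépeau and Kilian [19].

**Lifting.** Splitting a distribution into fixed and spread parts comes from query-to-communication lifting [20, 21]. Lemma 2 obtains such a split from the optimality conditions of rate-distortion theory [22]. Its second part is what lets the provider sample the fixed part.

## Appendix B: Proof of Lemma 1

List all polynomial-time predicates of $A$, and all those of $B$. Their finite-dimensional joint laws converge along $\Lambda$, and so define a pair $(\mathbf A,\mathbf B)$ of random infinite bit strings. A *cylinder function* is one that depends on finitely many coordinates. Cylinder functions correspond to efficient functions, and they are dense in $L^2$.

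Let $E_A,E_B$ denote conditional expectation given $\mathbf A,\mathbf B$. The operator $M=E_AE_B$ on $L^2(\mathbf A)$ is self-adjoint, with spectrum in $[0,1]$.

### B.1 Spectrum in $\{0,1\}$ Gives a Summary

In this case $M^2=M$. For $f\in L^2(\mathbf A)$,

$$\|E_Bf-E_AE_Bf\|^2=\langle f,Mf\rangle-\langle f,M^2f\rangle=0.$$

So the probability vector $R=\mathrm{Law}(h\mid\mathbf B)$ is almost surely also a function of $\mathbf A$.

Round $R$ to a finite grid of probability vectors, moving it by at most $\varepsilon/4$ in total variation. Choose grid-valued cylinder functions $\hat C(\mathbf A)$ and $C(\mathbf B)$, each equal to the rounded vector except with probability $\varepsilon/4$. Then $\Pr[\hat C\ne C]\le\varepsilon/2$ and $\mathbb E\,\mathrm{TV}(R,C)\le\varepsilon/2$.

By convexity, both $\mathrm{Law}(h\mid C,V)=\mathbb E[R\mid C,V]$ and $\mathrm{Law}(h\mid C)$ are within expected distance $\varepsilon/2$ of $C$. This gives the conclusion.

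### B.2 Any Other Spectrum Gives io-OT

Suppose the spectrum contains $\sigma^2$ with $0<\sigma<1$. Constants have eigenvalue 1, so $M$ has mean-zero approximate eigenvectors $\varphi$ at $\sigma^2$. Put $\psi=E_B\varphi/\|E_B\varphi\|$ and approximate both by cylinder functions. For every $\gamma>0$, we obtain cylinder functions $\varphi(\mathbf A),\psi(\mathbf B)$ of mean 0 and variance 1 with

$$\|E_B\varphi-\sigma\psi\|\le\gamma,\qquad\|E_A\psi-\sigma\varphi\|\le\gamma.\tag{1}$$

**A trial.** From $m$ independent executions, the sender computes $\Phi=m^{-1/2}\sum_l\varphi(A_l)$ and the receiver computes $\Psi=m^{-1/2}\sum_l\psi(B_l)$. They do this twice, obtaining $(\Phi_0,\Psi_0)$ and $(\Phi_1,\Psi_1)$.

For $0<w<L$, call a number *far* if its absolute value lies in $[L,L+w]$, and *near* if its absolute value is at most $w$. The sender announces whether both its numbers are far. The receiver announces whether one of its numbers, $\Psi_i$, is far and the other is near. If both say yes, the trial succeeds, with outputs $x_0=\operatorname{sign}\Phi_0$, $x_1=\operatorname{sign}\Phi_1$ and $(i,y)$, where $y=\operatorname{sign}\Psi_i$. All these decisions are cylinder functions, hence efficient.

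Let $U$ indicate success, and let $\vec{\mathbf A},\vec{\mathbf B}$ collect all $2m$ executions. We will choose constants so that $\mathbb EU>0$ and each of

$$\Pr[U=1,\,y\ne x_i],\qquad\mathbb E\big|\mathbb E[U(-1)^i\mid\vec{\mathbf A}]\big|,\qquad\mathbb E\big|\mathbb E[Ux_{1-i}\mid\vec{\mathbf B}]\big|\tag{2}$$

is less than $\varepsilon_0\,\mathbb EU$.

**The Gaussian case.** First suppose the two pairs are standard Gaussian with correlation $\sigma$, and each party sees only its own numbers.

- Given that $\Phi,\Psi$ are both far, the odds that their signs differ are at most $\exp(-2\sigma L^2/(1-\sigma^2))$.
- Given a near $\Psi$ and the event that $\Phi$ is far, the odds on $\operatorname{sign}\Phi$ tend uniformly to 1 as $w\to0$.
- For far $\Phi$, the quantities $w^{-1}\Pr[\Psi\text{ far}\mid\Phi]$ and $w^{-1}\Pr[\Psi\text{ near}\mid\Phi]$ depend only on $|\Phi|$. As $w\to0$ they tend uniformly to positive constants. So the sender's odds on $i$, given success, tend to 1.

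Fix large $L$ and then small $w$. Success has positive probability, and each quantity in (2) is at most $\varepsilon_0/2$ times that probability.

**Reduction to the Gaussian case.** Given $\mathbf A_1,\dots,\mathbf A_m$, the variable

$$\Psi-m^{-1/2}\sum_l(E_A\psi)(\mathbf A_l)$$

is a normalized sum of independent, bounded, centered terms. By the law of large numbers, its conditional variance tends to $1-\|E_A\psi\|^2=1-\sigma^2\pm O(\gamma)$. By (1) and independence of the mean-zero summands, the subtracted term is within $\gamma$ of $\sigma\Phi$ in $L^2$.

Let $\xi$ be an independent standard Gaussian. The Berry–Esseen theorem gives, for every interval $J$,

$$\limsup_{m\to\infty}\ \mathbb E\Big|\Pr[\Psi\in J\mid\mathbf A_1,\dots,\mathbf A_m]-\Pr[\sigma\Phi+\sqrt{1-\sigma^2}\,\xi\in J\mid\Phi]\Big|=O_\sigma(\gamma).$$

The same holds with the parties exchanged, and $\Phi,\Psi$ each converge to a standard Gaussian. The two pairs in a trial are independent. Hence $\mathbb EU$ and the quantities in (2) are within $O_\sigma(\gamma)+o_m(1)$ of their Gaussian values. Fix small $\gamma$ and then large $m$ to obtain the required bounds.

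**Efficient predictors.** We claim that for every cylinder function $\Gamma(\vec{\mathbf A},\vec{\mathbf B})$ and every efficient sign-valued function $D$ of the sender's $2m$ views,

$$|\mathbb E[D\Gamma]|\le\mathbb E\big|\mathbb E[\Gamma\mid\vec{\mathbf A}]\big|.\tag{3}$$

Write $\Gamma$ as a finite sum of cylinder products $f(\vec{\mathbf A})\prod_lg_l(\mathbf B_l)$. Replace each $g_l$ in turn by a cylinder function of $\mathbf A_l$ that is within $\gamma'$ of $E_Ag_l$ in $L^2$ and obeys the same uniform bound.

At each step, the other factors, including $D$, can be computed from $A_l$ by simulating the other executions on an unread part of its tape. They thus form a bounded cylinder function of $\mathbf A_l$. The replacement therefore changes $\mathbb E[D\Gamma]$ by $O(\gamma')$.

The final function $\Gamma'$ is within $O(\gamma')$ of $\mathbb E[\Gamma\mid\vec{\mathbf A}]$ in $L^1$, and $|\mathbb E[D\Gamma']|\le\mathbb E|\Gamma'|$. Letting $\gamma'\to0$ proves (3). The receiver's case is symmetric.

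Finally, repeat the trial until it succeeds, at most $\lambda$ times. Failed trials are independent of the successful one, and a predictor can simulate them. By (2) and (3), the error and both prediction advantages have limits below $\varepsilon_0$. Fact 1 gives io-OT, contrary to assumption. So the case of §B.1 holds. ∎

## Appendix C: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Choose a probability vector $\omega$ on sets of size at most $n$ to maximize

$$\mathbb E\ln\sum_{I\subseteq T}\omega(I)\theta^{-|I|},$$

and put $w(I)=\omega(I)\theta^{-|I|}$. The objective is upper semicontinuous and equals 0 at the point mass on $\emptyset$. So a maximizer exists, and $W(T)>0$ almost surely.

The partial derivatives are $g(I)=\theta^{-|I|}\,\mathbb E[\mathbb 1_{I\subseteq T}/W(T)]$, and $\sum_I\omega(I)g(I)=1$. Optimality gives $g\le1$, that is,

$$\mathbb E[\mathbb 1_{I\subseteq T}/W(T)]\le\theta^{|I|},\tag{4}$$

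with equality when $\omega(I)>0$. For $|I|>n$, (4) is trivial.

The drawn set therefore equals $I$ with probability $\omega(I)$. For $J$ disjoint from $I$, (4) gives

$$\Pr[I\text{ is drawn and }J\subseteq T]\le w(I)\theta^{|I|+|J|}=\omega(I)\theta^{|J|}.$$

This proves part 1. For part 2, sum over the possible values $I_0$ of $I\cap T$ and apply (4) to $I_0$:

$$\mathbb E\Delta(T)\le\sum_I\omega(I)\sum_{I_0\subsetneq I}(\tau/\theta)^{|I|-|I_0|}\le(1+\tau/\theta)^n-1.\qquad∎$$

**Proof of Lemma 3.** Put $\xi_x=r_x(h(x))-1$ and $c_J=\mathbb E[u\mathbb 1_{J\subseteq T}]$. The difference to be bounded is the expectation of

$$\Gamma(h)=\sum_{J\ne\emptyset}c_J\prod_{x\in J}\xi_x.$$

Under the product measure, the $\xi_x$ are independent, centered and lie in $[-b,b]$. So $\xi_x=\mathbb E[b\chi_x\mid\xi_x]$ for independent uniform signs $\chi_x$.

Bonami's inequality [23] states that $\|\sum_Ja_J\prod_{x\in J}\chi_x\|_q^2\le\sum_J(q-1)^{|J|}a_J^2$. Combine it with Jensen's inequality and $c_J^2\le\theta^{|J|}\Pr[J\subseteq T]$. Under the product measure, this gives

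$$\|\Gamma\|_q^2\le\sum_{J\ne\emptyset}(qb^2\theta)^{|J|}\Pr[J\subseteq T]\le(1+qb^2\theta)^n-1.$$

Under the law of $h$, the density bound gives $\mathbb E|\Gamma|\le(\mathbb E|\Gamma|^q)^{1/q}\le e\|\Gamma\|_q$. ∎

## Appendix D: Proof of Theorem 1

**Parameters.** Let $b=1/\min_{z,y}P_z(y)$. Choose $0<\eta<1/3$ such that

$$a':=(1-2\eta)(1-\alpha-\zeta-6\eta)>a.$$

Set $q=\ln(2^\ell/\eta^2)$ and $\theta=\eta^2/(16nqb^2)$. Take a rational $\kappa$ between $\eta^2\theta/(4bkn)$ and $\eta^2\theta/(2bkn)$, and put $\tau=b\kappa$.

The error in Lemma 3 is then at most $\eta$, and the bound in Lemma 2(2) is at most $\eta^2/k$. Also $\kappa Q_x\le P_x$, so Algorithm 1 is well defined. Apply Lemma 1 with an arbitrary $0<\varepsilon\le\eta$.

Since $1/\kappa=O(kn^2(\ell+1))$, a large $K$ makes $\kappa N/(kn)$ exceed any desired constant. Given $S$, the population consists of independently included points and at most $n$ others. The forged model is drawn from $Q$ on all but at most $kn$ points of $G$.

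Apply Chernoff bounds to the tag counts and then to the predictions. Each reference model is good, and the forged model is bad, except with probability $\gamma_0=O(e^{-\Omega(\kappa N)})$ each. Choose $K$ so that

$$k\gamma_0\le\eta,\qquad\gamma_0\le\big((a')^{1+1/s}-a^{1+1/s}\big)e^{-d_sn/(ak)}.\tag{5}$$

**Choosing the session.** Write $d(I)=\sum_{x\in I}d_s(z(x))$. The sets $I_1,\dots,I_k$ are disjoint subsets of $S$, and each coordinate of $S$ is uniform on $X$. So some $j$ satisfies

$$\mathbb E\,d(I_j)\le d_sn/k.\tag{6}$$

Let $p$ be the probability that Algorithm 1 passes session $j$, averaged over $G$. For each $G$, the algorithm uses only efficient summaries and fixed finite tables. Rounding its probabilities makes it PPT at arbitrarily small cost. Soundness therefore gives $p\le\beta+\gamma_0$.

**Step 1: Comparing the attack with the reference run.** Put $\rho_x=Q_x/P_x$, and write $\rho_T(h)=\prod_{x\in T}\rho_x(h(x))$. In the reference run, define

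$$u=\Big(1-\sum_{i<j:\ v_i=1}\Delta_{i,C_i}(S_i)\Big)_+.$$

Lemma 2 gives $\mathbb E(1-u)\le\eta^2$. We claim that

$$p\ge\mathbb E[v_j\,u\,\rho_{S_j}(h_j)]-(k-1)\varepsilon b^n.\tag{7}$$

Fix $S$ and both views of the first $j-1$ sessions, including the auxiliary tapes. These have the same law in the attack and in the reference run. Suppose $\hat C_i=C_i$ for all $i<j$. Fix a possible exposure sequence $I_1,\dots,I_{j-1}$ and a model $h$. Put $G^\circ=G\setminus S_1$.

Given $G^\circ$, the attacker draws this sequence with its reference probability multiplied by

$$R(G^\circ)=\prod_{i<j:\ v_i=1}\frac{W_{i,C_i}(S_i)}{W_{i,C_i}(S_i\cup G^\circ)}.$$

In that event $G_j=S_j\cup G^\circ$. Now multiply the probability of $G^\circ$ by the probability that step 3 of the algorithm outputs $h$. Each point contributes $P_x(h(x))$ times the following factor:

| $x\in S_j$ | $x\in S_1\setminus S_j$ | $x\in G^\circ$ | $x\notin G$ |
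|---|---|---|---|
| $\rho_x(h(x))$ | $1$ | $\kappa\rho_x(h(x))$ | $1-\kappa\rho_x(h(x))$ |

Sum over $G^\circ$. The attacker draws the sequence and submits $h$ with probability equal to the sequence's reference probability times

$$P(h)\,\rho_{S_j}(h)\,\mathbb E_hR(G^\circ).$$

Here $\mathbb E_h$ includes each $x\notin S_1$ in $G^\circ$ independently, with probability $\kappa\rho_x(h(x))\le\tau$. By the definition of $\Delta$,

$$\mathbb E_h\Big[\frac{W_{i,C_i}(S_i\cup G^\circ)}{W_{i,C_i}(S_i)}-1\Big]\le\Delta_{i,C_i}(S_i).$$

Since $\prod_i(1+y_i)^{-1}\ge1-\sum_iy_i$ for $y_i\ge0$, and $R\ge0$, we get $\mathbb E_hR\ge u$.

Given the earlier views and $h$, session $j$ runs identically in both experiments. The earlier summaries disagree with probability at most $(k-1)\varepsilon$, and $\rho_{S_j}\le b^n$. This proves (7).

**Step 2: Using privacy.** Let $\nu_c=\mathrm{Law}(h_j\mid C_j=c)$ in the reference run, and put

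$$H_c=\{h:\nu_c(h)>2^\ell P(h)/\eta\}.$$

Take $H_c=\emptyset$ if $c$ has probability zero. Then $P(H_c)\le\eta2^{-\ell}$.

Fix $G$ and good earlier models. The model $h_j\sim P$ is independent of them. For each fixed good $h$, the event "$v_j=1$ and $h\in H_{C_j}$" is an efficient test on the auditor's view. Its real probability thus exceeds its simulated probability by at most $\zeta$.

In the simulation, fix the seed and the auxiliary tape. As $h$ varies, $C_j$ takes at most $2^\ell$ values, so the test holds on a set of $P$-measure at most $\eta$. Adding the probability $k\gamma_0\le\eta$ that some model is not good, we obtain

$$\Pr[v_j=1,\ h_j\in H_{C_j}]\le\zeta+2\eta.$$

Completeness gives $\Pr[v_j=1]\ge1-\alpha-\eta$. Therefore

$$\Pr[v_j=1,\ h_j\notin H_{C_j}]\ge1-\alpha-\zeta-3\eta.\tag{8}$$

**Step 3: Removing the hidden records.** Let $V=(S,v_{\le j},C_{\le j})$. Define $\Pr^*$ by keeping $V$ and $I_{\le j}$, and redrawing $h_j$ from $\nu_{C_j}$. The exposure sets are generated from $V$ with fresh coins. By Lemma 1, this changes the joint law by at most $\varepsilon$ in total variation.

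Put $f_c(h)=\nu_c(h)\mathbb 1[h\notin H_c]/P(h)$, so that $f_c\le2^\ell/\eta$. Writing $c=C_j$, $I=I_j$ and $y=h_j|_I$, let $\mathcal G$ be the event that all of the following hold:

- $v_j=1$ and $h_j\notin H_c$;
- $\mathbb E_{h\sim P}[f_c(h)\mid h|_I=y]\ge\eta$;
- $\mathbb E[u\mid v_j=1,C_j=c,I_j=I]\ge1-\eta$.

Given $v_j=1$, $c$ and $I$, the $\Pr^*$-probability of "$h_j\notin H_c$ and $h_j|_I=y$" equals $P(h|_I=y)\,\mathbb E_P[f_c\mid h|_I=y]$. So imposing the second condition costs at most $\eta$. The third costs at most $\eta$ by Markov's inequality. With (8) and $\varepsilon\le\eta$,

$${\Pr}^*[\mathcal G]\ge1-\alpha-\zeta-6\eta.$$

Now condition on $\mathcal G$ and on $(c,I,y)$. The model outside $I$ has density at most $2^\ell/\eta^2=e^q$. It is independent of $(S_j\setminus I,u)$, whose law is still its law given $(v_j=1,c,I)$. Under that law, $S_j\setminus I$ is $\theta$-spread and $u$ has mean at least $1-\eta$.

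Let $r_x:Y\to(0,b]$ be any functions of $P_x$-mean 1. Lemma 3, followed by Jensen's inequality, gives

$$\mathbb E^*[\mathbb 1_{\mathcal G}\,u\,r_{S_j}(h_j)]\ \ge\ (1-2\eta)\,\mathbb E^*[\mathbb 1_{\mathcal G}\,r_{I_j}(h_j)]\ \ge\ a'\exp\mathbb E^*[\ln r_{I_j}(h_j)\mid\mathcal G].\tag{9}$$

**Step 4: Charging the exposed records.** Put $\varepsilon'=k\varepsilon b^n$. We apply (9) twice.

For $r=\rho$, the left side is at most $p+\varepsilon'$, by (7).

For the second application, take $r_x=\rho'_x:=\rho_x^{-s}e^{-s\,d_s(z(x))}$. This has $P_x$-mean 1 and is therefore at most $b$. In the reference run $h_j$ is independent of $S_j$, so $\mathbb E\,\rho'_{S_j}(h_j)=1$. The left side of (9) is thus at most $1+\varepsilon'$.

Multiply the first inequality by the $1/s$ power of the second, and use $\ln\rho_I+\frac1s\ln\rho'_I=-d(I)$. Since $\Pr^*[\mathcal G]\ge a$ and $d\ge0$, (6) yields

$$(p+\varepsilon')(1+\varepsilon')^{1/s}\ \ge\ (a')^{1+1/s}e^{-\mathbb E^*[d(I_j)\mid\mathcal G]}\ \ge\ (a')^{1+1/s}e^{-d_sn/(ak)}.$$

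Substitute $p\le\beta+\gamma_0$ and let $\varepsilon\to0$. By (5),

$$\beta\ge a^{1+1/s}e^{-d_sn/(ak)}.\qquad∎$$
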